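\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}

\title{Delay-induced universal dynamics in locally inhibitory neural fields in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

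\begin{document}
\maketitle

\begin{abstract}
Delays can make the pulses of a neural field breathe or slosh. We ask what other responses to a static localized stimulus they allow. We fix a scalar neural field in any dimension, with a Heaviside firing rate, a positive synaptic delay, and a finite or infinite propagation speed. The radial kernel is negative at the origin and has a superexponential tail of constant sign, as does an inverse Mexican hat made of two Gaussians. Given any smooth diffeomorphism of a closed manifold, we construct a smooth, compactly supported, time-independent stimulus for which the field has a locally attracting invariant manifold whose return map is arbitrarily close to that diffeomorphism in Lipschitz norm. In particular, a suspension of every hyperbolic attractor of such a diffeomorphism is an attractor of the field for an open set of stimuli, however short the synaptic delay. The result persists for smooth firing rates with a sufficiently narrow transition layer. The stimuli involve widely separated scales, and the basins of attraction that we obtain are small.
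\end{abstract}

\noindent\textbf{Key words.} Neural field equations, delays, localized activity, invariant manifolds, strange attractors.

\noindent\textbf{AMS subject classifications.} 92C20; 34K19; 34K23; 37D45.

\section{Introduction}

Cortical tissue often answers a steady stimulus with activity that is not steady. One possible cause is the time that neurons need to communicate, which has a synaptic part and a part proportional to the distance traveled. Neural field equations~\cite{amari} are a natural setting in which to isolate this cause, because the simplest of them has no sustained dynamics of its own. For a single population with symmetric connections, a smooth increasing firing rate and instantaneous transmission, an energy decreases along solutions~\cite{hopfield,french}. Oscillating pulses need a further ingredient, such as adaptation~\cite{folias} or delays.

Faye and Touboul~\cite{ft} studied the effect of delays on pulses and fronts in arbitrary dimension, for Heaviside firing rates. When connections are locally inhibitory, their linear analysis detects Hopf bifurcations, and their simulations show breathing, sloshing and more complicated activity. They also noticed that in dimension one the critical delay tends to zero as the pulse shrinks. For smooth firing rates, normal forms are available at Hopf, double Hopf and pitchfork--Hopf points~\cite{vangils,veltz,dijkstra}, and recent studies describe traveling and oscillating patterns in related delayed models~\cite{parks,omelchenko}. These works identify particular behaviors. They leave open the general question behind~\cite{ft}: which responses to a localized input do delays make possible?

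One might expect the answer to be a short list. The connections remain symmetric, and the formal limit of a very long constant delay is a synchronous threshold network, whose cycles have length at most two when it is finite~\cite{goles}. We prove that the list contains, up to an arbitrarily small error, all smooth invertible dynamics on closed manifolds. We fix the dimension, the threshold, the propagation speed, a positive synaptic delay, and a locally inhibitory kernel with a superexponential tail. Only the static stimulus is varied. Every smooth diffeomorphism of a closed manifold is then approximated by the return map on a locally attracting invariant manifold of the field (Theorem~\ref{thm:main}). Hence one and the same field has robust chaotic attractors of arbitrarily large dimension, for different stimuli (Corollary~\ref{cor:chaos}). To our knowledge, no chaotic attractor had been proved to exist for this equation.

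Results of this kind belong to the realization theory of dissipative systems, developed for instance by Pol\'a\v{c}ik for parabolic equations~\cite{polacik}. Vakulenko~\cite{vakulenko} obtained all structurally stable dynamics in Hopfield networks, and beim Graben and Potthast~\cite{graben} implemented Turing machines in neural fields. In both cases the connections are designed for the task. The closest precedent for our method is the work of \v{S}\'{\i}ma and Orponen~\cite{sima}, in which a clock subnetwork and a hierarchy of scales let a symmetric Hopfield network simulate a finite computation of an asymmetric one; with an external clock, the computation can be unbounded~\cite{sima2}. We borrow these two ideas. Our difficulties are that the connections cannot be chosen, that the system must be autonomous, and that the dynamics must persist for all time on an attracting set.

The proof starts from the fact, visible in the dispersion relation of~\cite{ft}, that the gain of a pulse is inversely proportional to the slope of its profile. It is therefore controlled by the stimulus, and a stimulus with many narrow peaks turns the field into a network of small pulses with prescribed response curves. One pulse breathes because of its delayed self-inhibition, and serves as a pacemaker. A second group converts its rhythm into gating signals, which let the pulses of a third group respond one at a time. Because of the delay, each response is over before the pulse feels its own inhibition. It can thus overshoot, and we show that such overshooting steps generate arbitrary maps.

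Section~\ref{sec:model} gives the model and the main result. Section~\ref{sec:pulses} reduces the field to a network of pulses, section~\ref{sec:network} designs the network, and section~\ref{sec:proof} completes the proof.

\section{Neural Fields with Delays: Formalism and Main Result}\label{sec:model}

We consider, for $\mx\in\R^d$ with $d\geq1$, the equation of~\cite{ft}:
\begin{equation}\label{eq:NFE}
\frac{\partial u}{\partial t}(\mx,t)=-u(\mx,t)+\int_{\R^d}\J(\|\mx-\my\|)\,f\big(u(\my,t-\tau(\mx-\my))\big)\,d\my+I(\mx).
\end{equation}
Here $f=\one_{(\theta,\infty)}$ with $\theta>0$, and $\tau(\mx)=\tau_D+\|\mx\|/c$ with $c\in(0,\infty]$. The kernel $\J$ is Lipschitz on $[0,\infty)$, and we assume throughout:
\begin{itemize}
\item[(H1)] $\tau_D>0$ and $\J(0)<0$;
\item[(H2)] $\J(r)\neq0$ for large $r$, and $\J(r+s)/\J(r)\to0$ as $r\to\infty$, for every $s>0$.
\end{itemize}
Every nonzero difference of Gaussians satisfies (H2). We denote by $\varsigma\in\{\pm1\}$ the sign of $\J$ near infinity. Iterating (H2) shows that $\J$ decays faster than every exponential.

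An initial history is a bounded Borel function on $\R^d\times(-\infty,0]$. Since $\tau\geq\tau_D$, it determines a unique solution of the time-integrated form of~\eqref{eq:NFE}, by steps of length $\tau_D$. An \emph{entire solution} is a bounded solution defined for all $t\in\R$. Equivalently, with $*$ denoting convolution in space and time,
\begin{equation}\label{eq:volterra}
u=I+\K*f(u),\qquad \K(\mx,s)=\J(\|\mx\|)\,e^{-(s-\tau(\mx))}\one_{s>\tau(\mx)}.
\end{equation}
For a map $g$ from a metric space to a normed space, we write $\|g\|_{\Lip}=\sup|g|+\Lip(g)$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. Let $M\subset\R^m$ be a smooth compact manifold without boundary, $F$ a smooth diffeomorphism of $M$, and $\varepsilon>0$. There exist a nonnegative stimulus $I\in C_c^\infty(\R^d)$, a number $T>0$, a bi-Lipschitz homeomorphism $\tilde F$ of $M$ and a function $\tilde T:M\to(0,\infty)$ with
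\[
\|\tilde F-F\|_{\Lip}+\|\tilde T-T\|_{\Lip}<\varepsilon,
\]
and entire solutions $(u^\xi)_{\xi\in M}$ of~\eqref{eq:NFE}, whose activity $f(u^\xi)$ is confined to a fixed bounded set, such that:
\begin{itemize}
\item[(i)] $u^\xi(\cdot,t+\tilde T(\xi))=u^{\tilde F(\xi)}(\cdot,t)$ for all $\xi$ and $t$.
\item[(ii)] The map $(\xi,t)\mapsto u^\xi(\cdot,t)\in L^\infty(\R^d)$ is continuous. The histories $u^\xi(\cdot,t_0+\cdot)|_{(-\infty,0]}$, for $\xi\in M$ and $0\leq t_0<\tilde T(\xi)$, are pairwise distinct.
\item[(iii)] There are $a_0,C,\gamma>0$ with the following property. If the history of a solution $u$ is uniformly within $a\leq a_0$ of the history indexed by $(\xi,t_0)$, then there are $\xi'\in M$ with $|\xi'-\xi|\leq Ca$ and $t'\in\R$ such that
\[
\|u(\cdot,t)-u^{\xi'}(\cdot,t+t')\|_\infty\leq Cae^{-\gamma t},\qquad t\geq0.
\]
\end{itemize}
Moreover, there is $\delta_0>0$ such that these conclusions remain true, with other $\tilde F$, $\tilde T$ and $u^\xi$, for every stimulus within $\delta_0$ of $I$ in $C^1(\R^d)$. One may at the same time replace $f$ by any continuous nondecreasing function that agrees with it outside $[\theta-\delta_0,\theta+\delta_0]$.
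\end{theorem}

By (i) and (ii), the suspension flow of $\tilde F$ with roof function $\tilde T$ is embedded in the dynamics of the field. By (iii), its image is exponentially stable with asymptotic phase.

A \emph{hyperbolic attractor} of $F$ is a hyperbolic set of the form $\Omega=\bigcap_{k\geq0}F^k(O)$, where $O$ is open and $F(\overline O)\subset O$.

\begin{corollary}\label{cor:chaos}
Assume {\rm(H1)} and {\rm(H2)}, and let $\Omega$ be a hyperbolic attractor of a smooth diffeomorphism $F$ of a closed manifold. For all stimuli in a $C^1$ neighborhood of some $I\in C_c^\infty(\R^d)$, equation~\eqref{eq:NFE} has a locally attracting invariant set on which its flow is topologically conjugate to a suspension of $F|_\Omega$.
\end{corollary}

Examples are the Smale--Williams solenoid and the hyperbolic automorphisms of tori~\cite{smale}. They give transitive attractors with positive topological entropy, of arbitrarily large dimension in the second case.

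We shall often use the following consequence of the mean value theorem. If a map $\Theta$ between normed spaces has bounded first and second derivatives, then
\begin{equation}\label{eq:four}
\big|\Theta(y+b)-\Theta(y)-\Theta(y'+b')+\Theta(y')\big|\leq C|b-b'|+C|b|\,|y-y'|.
\end{equation}

\section{Pulses: Reduction to a Delayed Network}\label{sec:pulses}

We first show that narrow peaks in the stimulus create pulses that behave like the units of a finite network. A \emph{response function} is a smooth nondecreasing function on $\R$ that vanishes near $-\infty$ and is constant near $+\infty$. For $j=0,\dots,2N$, fix response functions $f_j$, positive numbers $\mu_j$ and $\sigma_j$, and distinct real numbers $x_j$. Pulse $j$ will sit at $x_j\me$, where $\me$ is a fixed unit vector.

We observe pulse $j$ at the shifted time $t+x_j/c$. The delay from pulse $l$ to pulse $j$ then becomes
\[
\tau_{jl}=\bar\tau(x_j,x_l),\qquad \bar\tau(x,x')=\tau_D+2\max(x'-x,0)/c .
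\]
In particular, all signals traveling to the right have delay $\tau_D$. Give $\R^{2N+1}$ the maximum norm, and let $\X$ be the space of continuous $\varphi:(-\infty,0]\to\R^{2N+1}$ with $\|\varphi\|=\sup_s e^{s/2}|\varphi(s)|<\infty$. With $v_t(s)=v(t+s)$, the network is
\begin{equation}\label{eq:network}
\dot v_j=-v_j+f_j(L_jv_t),\qquad L_j\varphi=\sum_l\frac{\mu_l}{\sigma_j}\,\J(|x_j-x_l|)\,\varphi_l(-\tau_{jl}).
\end{equation}

\begin{proposition}\label{prop:reduction}
For every $\eta>0$, there are a nonnegative $I\in C_c^\infty(\R^d)$, constants $C,a_0>0$, $t_*\geq0$, and a map $\G:\X\to\R^{2N+1}$ with $0\leq\G_j\leq\sup f_j+1$ and $\|\G_j-f_j\circ L_j\|_{\Lip}\leq\eta$, such that the equation
\begin{equation}\label{eq:reduced}
\dot v=-v+\G(v_t)
\end{equation}
describes the field in the following sense. Below, $v$ and $v'$ are any bounded solutions of~\eqref{eq:reduced} on $\R$.
\begin{itemize}
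\item[(a)] To $v$ corresponds an entire solution $\U[v]$ of~\eqref{eq:NFE}, active only in $2N+1$ fixed balls. The map $\U$ is injective, commutes with time translations, and satisfies
$\|(\U[v]-\U[v'])(\cdot,t)\|_\infty\leq C\|(v-v')_{t+t_*}\|$.
\item[(b)] Let $u$ be a solution with $|u-\U[v]|\leq a\leq a_0$ for $t\leq0$. There is a function $\hat v$ on $\R$ with $\Lip(\hat v_j)\leq\sup f_j+1$ and $|\hat v-v|\leq Ca$ on $(-\infty,-t_*]$, which solves~\eqref{eq:reduced} almost everywhere up to an error at most $Cae^{-t/2}$, and such that
\[
\|(u-\U[v'])(\cdot,t)\|_\infty\leq C\|(\hat v-v')_{t+t_*}\|+Cae^{-t/2}.
\]
\end{itemize}
For some $\delta_0>0$, the same holds for the perturbed stimuli and firing rates of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
\emph{The stimulus.} Let $\tilde f_j=f_j+\eta'(2+\tanh)$, with $\eta'\in(0,1/3)$ so small that $\|(\tilde f_j-f_j)\circ L_j\|_{\Lip}\leq\eta/2$. Let $r_j(\lambda)$ be the radius of the ball of volume $\tilde f_j(\lambda)$ in $\R^d$. This function is smooth and bounded, with a positive bounded derivative. Let $B$ be a ball centered at $0$ with radius larger than every $\sup r_j$, and set
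\[
\lambda_*=1+\|\J\|_\infty|B|\max_j\sum_l\mu_l/\sigma_j,\qquad \delta_j=\delta\mu_j^{1/d},
\]
where $\delta>0$ is small. The balls $B_j=x_j\me+\delta_jB$ are disjoint. We define
\[
I(x_j\me+\delta_j\mz)=\theta-\delta^d\sigma_j\,r_j^{-1}(\|\mz\|)\qquad\text{for } r_j(-\lambda_*)\leq\|\mz\|\leq r_j(\lambda_*).
\]
We extend this to a smooth, radial, nonincreasing function of $\mz$ with compact support in $B$, and put $I=0$ outside the $B_j$. For $\mz\in B$ and $|\lambda|<\lambda_*$, we then have
\begin{equation}\label{eq:active}
I(x_j\me+\delta_j\mz)+\delta^d\sigma_j\lambda>\theta\iff\|\mz\|<r_j(\lambda).
\end{equation}

\emph{The active sets.} For $q:B\to\R$, let $E_j(q)=\{\mz\in B:\|\mz\|<r_j(q(\mz))\}$. Suppose that $\Lip(q)\sup r_j'\leq1/2$. Along each ray from the origin, $\|\mz\|-r_j(q(\mz))$ increases with slope at least $1/2$. Hence, for every Borel function $q'$,
\begin{equation}\label{eq:set1}
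|E_j(q)\,\triangle\,E_j(q')|\leq C\sup|q-q'|.
\end{equation}
For a constant $\lambda$, the set $E_j(\lambda+q)$ is star-shaped, and its boundary point $\mz(\lambda)$ on a given ray is a Lipschitz function of $\lambda$, with constant $2\sup r_j'$. Its volume is the average over all rays of $\tilde f_j(\lambda+q(\mz(\lambda)))$. By~\eqref{eq:four},
\begin{equation}\label{eq:set2}
\big\|\lambda\mapsto|E_j(\lambda+q)|-\tilde f_j(\lambda)\big\|_{\Lip}\leq C\|q\|_{\Lip}.
\end{equation}
The constants in~\eqref{eq:set1} and~\eqref{eq:set2} do not depend on $\delta$.

\emph{The field created by the pulses.} For a bounded Borel function $\chi(\mx,t)$ that vanishes outside the $B_j$, put
\begin{gather*}
\chi_j(\mz,t)=\chi(x_j\me+\delta_j\mz,\,t+x_j/c),\qquad
V_j[\chi](t)=\int_0^\infty e^{-s}\int_B\chi_j(\mz,t-s)\,d\mz\,ds,\\
\|\chi\|_t=\max_j\,\sup_{s\leq0}\,e^{s/2}\|\chi_j(\cdot,t+s)\|_{L^1(B)} .
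\end{gather*}
Since $|\K(\mx,s)|\leq Ce^{-s}$ on $\R^d\times(0,\infty)$, we have, with $t_*=\max_j|x_j|/c$,
\begin{equation}\label{eq:conv}
\|(\K*\chi)(\cdot,t)\|_\infty\leq C\delta^d\|\chi\|_{t+t_*}.
\end{equation}
A change of variables gives
\begin{equation}\label{eq:split}
(\K*\chi)(x_j\me+\delta_j\mz,\,t+x_j/c)=\delta^d\sigma_j\big(L_jV[\chi]_t+(Q\chi)_j(\mz,t)\big),
\end{equation}
where, with $x_{jl}=x_j-x_l$,
\[
(Q\chi)_j(\mz,t)=\sum_l\frac{\mu_l}{\sigma_j}\int_\R\!\int_B\Big[\K\big(x_{jl}\me+\delta_j\mz-\delta_l\mz',s+\tfrac{x_{jl}}c\big)-\K\big(x_{jl}\me,s+\tfrac{x_{jl}}c\big)\Big]\chi_l(\mz',t-s)\,d\mz'ds .
\]
For small $\delta$, only $s\geq\tau_D/2$ contributes. For $\mx,\mx'$ in a bounded set and $s>0$,
\[
|\K(\mx,s)-\K(\mx',s)|\leq C\|\mx-\mx'\|e^{-s}+C\,\one_{|s-\tau(\mx')|\leq\|\mx-\mx'\|/c}.
\]
We apply this first with $\mx'=x_{jl}\me$, and then to two values of $\mz$. This gives, with $C_1$ independent of $\delta$,
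\begin{equation}\label{eq:Q}
|(Q\chi)_j(\mz,t)|\leq C_1\delta\|\chi\|_t,\qquad \|(Q\chi)_j(\cdot,t)\|_{\Lip}\leq C_1\delta\sup|\chi|.
\end{equation}

\emph{Elimination of the shapes.} Given $v$ with $v_t\in\X$, consider the system
\begin{equation}\label{eq:shape}
\chi_j(\cdot,t')=\one_{E_j(L_jv_{t'}+q_j(\cdot,t'))}\quad(t'\leq t),\qquad q=Q\chi .
\end{equation}
We view it as a fixed point equation for Borel functions $q$ with $\|q_j(\cdot,t')\|_{\Lip}\leq C_1\delta$, in the norm $\sup_{j,\mz,s\leq0}e^{s/2}|q_j(\mz,t+s)|$. By~\eqref{eq:set1} and~\eqref{eq:Q}, it defines a contraction with constant $O(\delta)$. Let $q[v]$ and $\chi[v]$ be the solution. By uniqueness, their values at time $t$ depend only on $v_t$. The same estimates give
\begin{equation}\label{eq:shapeLip}
|(q[v]-q[v'])(\cdot,t)|\leq C\delta\|v_t-v'_t\|,\qquad\|\chi[v]-\chi[v']\|_t\leq C\|v_t-v_t'\|.
\end{equation}
Define $\G_j(v_t)=\int_B\chi_j[v](\mz,t)\,d\mz$. By~\eqref{eq:set1}, \eqref{eq:set2} and~\eqref{eq:shapeLip}, we have $\|\G_j-\tilde f_j\circ L_j\|_{\Lip}=O(\delta)$. We fix $\delta$ so that this is at most $\eta/2$, and so that $|\K*\chi|<\theta/2$ whenever $0\leq\chi\leq1$. From now on, constants may depend on $\delta$.

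\emph{Proof of} (a). If $v$ is a bounded solution on $\R$, then $v=V[\chi[v]]$. Put $\U[v]=I+\K*\chi[v]$. The parenthesis on the right of~\eqref{eq:split} is at most $\lambda_*-1$ in modulus. Hence~\eqref{eq:active} and~\eqref{eq:shape} give $f(\U[v])=\chi[v]$ in the balls, and both sides vanish outside. Thus~\eqref{eq:volterra} holds, and $v=V[f(\U[v])]$ proves injectivity. The estimate follows from~\eqref{eq:conv} and~\eqref{eq:shapeLip}.

\emph{Proof of} (b). Let $\hat\chi$ be $f(u)$ in the balls and $0$ elsewhere. Let $\hat v=V[\hat\chi]$ and $w=u-I-\K*\hat\chi$. For $t\leq0$, there is no activity outside the balls, and $\|(\hat\chi-\chi[v])(\cdot,t)\|_{L^1}\leq Ca$ by~\eqref{eq:active} and~\eqref{eq:set1}. This gives $|w|\leq Ca$ for $t\leq0$, and the bound on $\hat v-v$. For $t\geq0$, we have $\partial_tw=-w$ as long as there has been no activity outside the balls up to time $t-\tau_D$. In that case $u\leq\theta/2+Ca<\theta$ outside the balls. By induction on steps of length $\tau_D$, this holds forever, and $|w|\leq Ca\min(1,e^{-t})\leq Cae^{-t/2}$.

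It follows that $(Q\hat\chi,\hat\chi)$ solves~\eqref{eq:shape} for $\hat v$, with an additional term bounded by $Cae^{-t'/2}$ in the argument of $E_j$. By~\eqref{eq:set1} and the contraction property, $\|\hat\chi-\chi[\hat v]\|_t\leq Cae^{-t/2}$. The remaining claims follow from $\frac{d}{dt}\hat v_j+\hat v_j=\int_B\hat\chi_j\in[0,\sup\tilde f_j]$, together with~\eqref{eq:conv} and~\eqref{eq:shapeLip}.

\emph{Perturbations.} Let $I'$ be the perturbed stimulus. The perturbed firing rate is an average of the functions $\one_{(\theta+b,\infty)}$ against a probability measure on $|b|\leq\delta_0$. In~\eqref{eq:shape}, replace $\one_{E_j(\,\cdot\,)}$ by the average of $\one_{E_j(\,\cdot\,+q_j^b)}$, where
\[
q_j^b(\mz)=\big((I'-I)(x_j\me+\delta_j\mz)-b\big)/(\delta^d\sigma_j).
\]
For small $\delta_0$, we have $\|q_j^b\|_{\Lip}\leq\delta$. Estimates~\eqref{eq:set1} and~\eqref{eq:set2} apply for each $b$ and survive averaging, so the proof is unchanged.
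\end{proof}

\section{Networks of Pulses: Sequential Updates, Pacemaker and Gates}\label{sec:network}

We now design the network. Its units are a pacemaker ($j=0$), $N$ processing units ($1\leq j\leq N$) and $N$ gates ($N<j\leq2N$).

Choose smooth compactly supported maps $\pi,\hat F:\R^m\to\R^m$ such that, near $M$, the map $\pi$ is the nearest-point projection onto $M$ and $\hat F=F\circ\pi$. For $n\geq m$, we identify $\R^m$ with $\R^m\times\{0\}\subset\R^n$, and let $\pi$ and $\hat F$ act on $\R^n$ through the first $m$ coordinates. With Euclidean norms, the bounds on their derivatives do not depend on $n$. Let $\mathbb B^n$ be the closed ball of $\R^n$ with center $0$ and radius $R_0=1+\max_M|\xi|$. We fix an accuracy $\kappa\in(0,1/4)$, which will be taken small in terms of $M$, $F$ and $\varepsilon$ only.

\subsection{Sequential updates}

Place $n\geq2$ sites at the points $D,2D,\dots,nD$, and let
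\[
W_{ij}=\J(|i-j|D)\,e^{\bar\tau(iD,jD)}.
\]
The diagonal entries all equal $w_0=\J(0)e^{\tau_D}<0$. By (H2), we can fix $D=D(n)$ so large that $W$ is invertible and has no zero entry. An \emph{update at site $i$} is a map
\[
y\longmapsto y+g(y_i)\,We_i,\qquad y\in\R^n,
\]
where $g$ is smooth and nondecreasing and $(e_i)$ is the canonical basis. It describes a brief emission at site $i$ whose size depends on the local value of the field.

\begin{lemma}\label{lem:updates}
Every linear map of $\R^n$ is a finite composition of updates. So is every map $y\mapsto(\phi_1(y_1),\dots,\phi_n(y_n))$ with smooth Lipschitz $\phi_i$, and for these maps the sequence of sites can be chosen independently of the $\phi_i$.
\end{lemma}

\begin{proof}
Let $U_{i,\phi}(y)=y+w_0^{-1}(\phi(y_i)-y_i)We_i$. This map moves $y$ along $We_i$ until its $i$th coordinate equals $\phi(y_i)$, so that $U_{i,\phi}\circ U_{i,\tilde\phi}=U_{i,\phi\circ\tilde\phi}$. Since $w_0<0$, it is an update whenever $\phi'\leq1$. If $|\phi'|\leq b$ with $b>0$, then $\phi=(-b\,\mathrm{id})\circ(-\phi/b)$. Thus $U_{i,\phi}$ is a composition of two updates at site $i$, for every smooth Lipschitz $\phi$.

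The matrices $H_{ij}=We_ie_j^\top$ form a basis of the $n\times n$ matrices, and $H_{ij}H_{kl}=W_{jk}H_{il}$. The choice $\phi(s)=e^{w_0t}s$ gives $U_{i,\phi}=\exp(tH_{ii})$, for every real $t$. For $i\neq j$,
\begin{align*}
[H_{ii},H_{jj}]&=W_{ij}H_{ij}-W_{ji}H_{ji},\\
[H_{ii},[H_{ii},H_{jj}]]&=w_0(W_{ij}H_{ij}+W_{ji}H_{ji})-2W_{ij}W_{ji}H_{ii}.
\end{align*}
Hence the $H_{ii}$ generate the Lie algebra of all matrices. By Chow's theorem~\cite{chow}, any two points of a connected manifold are joined by finitely many flow arcs of a bracket-generating family of vector fields. Applied to right-invariant fields, it shows that every matrix with positive determinant is a finite product of matrices $\exp(tH_{ii})$, and thus of updates.

Since $n\geq2$, there is a matrix $P_j$ with positive determinant that sends $w_0^{-1}We_1$ to $e_j$ and $\{y_1=0\}$ onto $\{y_j=0\}$. The map $P_jU_{1,\phi_j}P_j^{-1}$ applies $\phi_j$ to the $j$th coordinate and leaves the others unchanged. This proves the second assertion, and in particular gives all diagonal matrices. Finally, every real matrix is a diagonal matrix multiplied on both sides by rotations.
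\end{proof}

Each update will be performed by its own pulse, once per period $T$, while the leak multiplies the state by $e^{-T}$. Given sites $i_1,\dots,i_N$ and functions $g_1,\dots,g_N$, we therefore define, for $b\in\R^N$,
\begin{equation}\label{eq:R}
\Pi b=\sum_{k}b_k\,We_{i_k},\qquad \cR_k(b)=b+g_k\big((\Pi b)_{i_k}\big)e_k,\qquad \cR=e^{-T}\,\cR_N\circ\dots\circ\cR_1 .
\end{equation}
All the updates must fit in one period, so it matters that $N$ is independent of $T$ in the next statement.

\begin{proposition}\label{prop:program}
There are $n$, $N\geq n\geq m$ and sites $i_1,\dots,i_N$ such that, for every sufficiently large $T$, one can find response functions $g_k$ and an affine isomorphism $A$ of $\R^N$ with
$\|A^{-1}\cR A-\hat F\|_{\Lip(\mathbb B^N)}\leq\kappa$.
\end{proposition}

\begin{proof}
Choose a polynomial map $G:\R^m\to\R^m$ with $\|G-\hat F\|_{\Lip(\mathbb B^m)}\leq\kappa/3$. Powers of linear forms span the polynomials. Hence, for some $n\geq\max(m,2)$, the map $G$ viewed on $\R^n$ is a composition of a linear map, a coordinatewise polynomial map and a linear map. We make the scalar polynomials Lipschitz without changing $G$ on $\mathbb B^n$, and multiply them by $e^T$. By Lemma~\ref{lem:updates}, $e^TG$ agrees on $\mathbb B^n$ with a composition of updates whose sites $i_1,\dots,i_N$ do not depend on $T$. Let $g_k^0$ be their functions. We may take them constant near $\pm\infty$, since only their values on a bounded interval are used. Adding updates with $g=0$, we may also assume that every site occurs, so that $\Pi$ is onto.

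Let $\cR^0$ be the map~\eqref{eq:R} built from the $g_k^0$. The map $\Pi$ intertwines its $k$th factor with the $k$th update. Therefore $\cR^0(b)=e^{-T}b+\Gamma(\Pi b)$ for a smooth map $\Gamma$, and $\Pi\cR^0(b)=G(\Pi b)$ when $\Pi b\in\mathbb B^n$. Complete $y=\Pi b$ to linear coordinates $(y,y')$ on $\R^N$. In these coordinates,
\[
\cR^0(y,y')=\big(G(y),\;e^{-T}y'+\Gamma_1(y)\big),\qquad y\in\mathbb B^n .
\]
Rescaling $y'$ makes $\|\Gamma_1\|_{\Lip(\mathbb B^n)}\leq\kappa/3$. If $(R_0+1)e^{-T}\leq\kappa/3$, this is the required estimate for $\cR^0$.

It remains to make the functions vanish near $-\infty$. Let $c_k=-g_k^0(-\infty)$ and $b^*_k=c_k/(e^T-1)$, and set
\[
g_k(s)=g_k^0(s-s_k)+c_k,\qquad s_k=\Big(\Pi\big(b^*+\textstyle\sum_{l<k}c_le_l\big)\Big)_{i_k}.
\]
These are response functions, and $\cR(b^*+b)=b^*+\cR^0(b)$.
\end{proof}

\subsection{The pacemaker}

The pacemaker is a breathing pulse with a long silent phase. Its construction follows the classical approach to delay equations with nearly piecewise constant feedback; see for instance~\cite{walther}.

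\begin{lemma}\label{lem:clock}
For every $T_1\geq2\tau_D$, there are a response function $f_0$ vanishing on $(-\infty,-e^{-T_1}]$, a number $T>2T_1$, and a $T$-periodic solution of $\dot p=-p+f_0(-p(t-\tau_D))$ with the following properties. We have $p(t)=e^{-t}$ for $|t|\leq T_1$, and the truncation of $p$ to the range $[e^{-T_1},e^{T_1}]$ is nondecreasing on $[T_1,T-T_1]$.
\end{lemma}

\begin{proof}
Let $\phi$ be smooth, nonincreasing, constant near $-\infty$, positive on $(-\infty,1)$ and zero on $[1,\infty)$. Solve $\dot y=-y+b\,\phi(y(t-\tau_D))$ with $y=e^{-t}$ on $[-\tau_D,0]$. Then $y=e^{-t}$ up to time $\tau_D$, and $e^ty$ is nondecreasing. On $[3\tau_D/2,3\tau_D]$, we therefore have
\[
y\geq b\,e^{-3\tau_D}\int_{\tau_D}^{3\tau_D/2}e^s\phi(e^{\tau_D-s})\,ds .
\]
Choose $b$ so that the right side equals $e^{2T_1}$, and let $T=3\tau_D+\log y(3\tau_D)$. The forcing vanishes on $[3\tau_D,T+\tau_D]$, where $y=e^{T-t}$. The initial history is thus reproduced at time $T$, and we extend $y|_{[0,T]}$ periodically.

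On $[0,2\tau_D]$, the forcing is nondecreasing, hence so is $e^t\dot y$. There $y$ first decreases from $1$ and then increases. On $[2\tau_D,T-2T_1]$, we have $y\geq e^{2T_1}$. So the truncation of $y$ to $[1,e^{2T_1}]$ is nondecreasing on $[0,T-2T_1]$. We take $p(t)=e^{-T_1}y(t-T_1)$ and $f_0(s)=e^{-T_1}b\,\phi(-e^{T_1}s)$.
\end{proof}

\subsection{The gates}

The number $h=\tau_D+2(n+1)D/c$ bounds $\bar\tau$ on $[0,(n+1)D]^2$. The $k$th update will start at time
\[
t_k=2\tau_D+2+k(h+1).
\]
We fix a pacemaker with $T_1\geq t_N+3$, and with $T$ so large that Proposition~\ref{prop:program} applies and
\begin{equation}\label{eq:Tlarge}
(R_0+1)\,e^{\tau_D-(T-1)/2}\leq\kappa .
\end{equation}
This fixes the $g_k$ and $A$.

Actual updates take some time, and distinct pulses need distinct positions. For $0<\ell<\min(1,\tau_D)$ and distinct $x_1,\dots,x_N\in(0,(n+1)D)$, let $\tilde\cR=e^{-T}\tilde\cR_N\circ\dots\circ\tilde\cR_1$, where
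\begin{equation}\label{eq:Rtilde}
\tilde\cR_k(b)=b+\frac{e_k}{\ell}\int_0^\ell e^s\,g_k\Big(e^{-s}\sum_{l=1}^N\J(|x_k-x_l|)e^{\tau_{kl}}b_l\Big)ds .
\end{equation}
As $\ell\to0$ and $x_k\to i_kD$, the map $\tilde\cR$ tends to $\cR$ in $C^1$ on bounded sets. We fix $\ell$ and the $x_k$ so that
\begin{equation}\label{eq:2kappa}
\|A^{-1}\tilde\cR A-\hat F\|_{\Lip(\mathbb B^N)}\leq2\kappa .
\end{equation}
We call $[t_k,t_k+\ell]$ the $k$th \emph{window}. Every processing unit hears all the gates. Nevertheless, we can make the signal that it receives peak exactly during its own window.

\begin{lemma}\label{lem:gates}
For $N<l\leq2N$, there are distinct positions $x_l<0$ and response functions $f_l$, with $s\mapsto f_l(\varsigma s)$ constant on $[1/2,\infty)$, that have the following property. If $v_l^*$ is the periodic solution of $\dot v_l=-v_l+f_l(\varsigma p(t-\tau_D))$, then for $1\leq k\leq N$ the function
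\[
S_k(t)=\sum_{l>N}\J(x_k-x_l)\,v_l^*(t-\tau_D)
\]
attains its maximum over $[0,T]$ exactly on the $k$th window.
\end{lemma}

\begin{proof}
By (H2), the functions $r\mapsto\J(x_k+r)$, $1\leq k\leq N$, are linearly independent on every half-line $(r_0,\infty)$. We can thus choose negative $x_l$ such that the matrix $G_{kl}=\varsigma\J(x_k-x_l)$ is invertible and has positive entries.

Call a \emph{profile} a smooth nonincreasing function $\Phi$ on $[0,T_1]$ whose derivative is supported in $(2\tau_D+1,T_1)$. Define $\phi(e^{2\tau_D-t})=\Phi(t)$, and extend $\phi$ by constants. Then $\phi$ is smooth, nondecreasing, and constant on $[1/2,\infty)$. By Lemma~\ref{lem:clock}, the function $\phi(p(t-2\tau_D))$ equals $\Phi$ on $[0,T_1]$ and is nondecreasing on $[T_1,T]$. Let $S[\Phi]$ be the periodic solution of
\[
\dot S+S=\phi(p(t-2\tau_D)).
\]
The derivative of $e^t\dot S$ is $e^t$ times that of the right side. Hence $e^t\dot S[\Phi]$ is nonincreasing on $[0,T_1]$ and nondecreasing on $[T_1,T]$.

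Let $\mathcal T=[t_1-1,t_N+2]$. Choose a profile $\Phi^0$ whose derivative vanishes on the windows and is negative on the rest of $\mathcal T$. Let $q_k$ be the constant value of $e^t\dot S[\Phi^0]$ on the $k$th window. Choose also nonconstant profiles $\Phi^+$ and $\Phi^-$ whose derivatives are supported to the right and to the left of $\mathcal T$, respectively. On $\mathcal T$, the forcing given by $\Phi^+$ is at its global maximum, so $e^t\dot S[\Phi^+]$ is a positive constant there. Likewise, $e^t\dot S[\Phi^-]$ is a negative constant. We scale $\Phi^\pm$ so that these constants are $\pm1$.

Now solve the linear system $\sum_lG_{kl}z_l=-q_k\sum_lG_{kl}$, and take the profiles
\[
\Phi_l=\Phi^0+\max(z_l,0)\,\Phi^++\max(-z_l,0)\,\Phi^- ,
\]
with associated functions $\phi_l$. Let $f_l(s)$ be $\varsigma\phi_l(\varsigma s)$ plus the constant that makes it vanish near $-\infty$. Then $S_k=\sum_lG_{kl}S[\Phi_l]$ up to a constant. On $[0,T_1]$, the function $e^t\dot S_k$ is nonincreasing, vanishes on the $k$th window, and is strictly decreasing just before and just after it. So $\dot S_k>0$ on $[0,t_k)$ and $\dot S_k<0$ on $(t_k+\ell,T_1]$. On $[T_1,T]$, the function $e^t\dot S_k$ is nondecreasing, so $S_k\leq\max(S_k(T_1),S_k(0))$ there.
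\end{proof}

\subsection{The feedforward cascade}

For a gain $K\geq1$ and $1\leq k\leq N$, let
\[
f_k(s)=\ell^{-1}e^{-t_k}g_k\big(e^{t_k}(s-K\max S_k)\big).
\]
Note that $\sup f_k$ does not depend on $K$. We consider the cascade
\begin{equation}\label{eq:cascade}
\begin{aligned}
\dot v_0&=-v_0+f_0\big(-v_0(t-\tau_D)\big),\\
\dot v_l&=-v_l+f_l\big(\varsigma v_0(t-\tau_D)\big),&&N<l\leq2N,\\
\dot v_k&=-v_k+f_k\Big(K\sum_{l>N}\J(x_k-x_l)v_l(t-\tau_D)+\sum_{l=1}^N\J(|x_k-x_l|)v_l(t-\tau_{kl})\Big),&&1\leq k\leq N,
\end{aligned}
\end{equation}
which we write as $\dot v=-v+\F(v_t)$. We shall see in section~\ref{sec:end} that it is a limit of networks~\eqref{eq:network}.

For $\rho\in(0,1]$, we give a history $\varphi$ with $\varphi_0(0)=1$ the coordinates $(Y,\psi)$, with $Y=(X,X')\in\R^N\times\R^N$, defined by
\begin{equation}\label{eq:coords}
(\varphi_k(0))_{1\leq k\leq N}=A(X),\qquad \varphi_l(0)=v_l^*(0)+\rho X'_{l-N}\quad(l>N),\qquad\psi=\varphi-\varphi(0).
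\end{equation}
Fix $\Lambda$, independent of $K$ and $\rho$, such that $\Lambda\geq|\varphi(0)|+2\max_j(\sup f_j+1)$ whenever $Y\in\mathbb B^{2N}$. Put $v_0^*=p$. Let $\Psi$ be the set of $\Lambda$-Lipschitz $\psi\in\X$ with $\psi(0)=0$ and
\begin{equation}\label{eq:Psi}
|\psi_j(s)-v_j^*(s)+v_j^*(0)|\leq\rho\qquad\text{for }-\tau_D\leq s\leq0,\quad j=0\text{ or }j>N.
\end{equation}
This set is nonempty, closed and bounded. Our Poincar\'e section is $\Sigma=\mathbb B^{2N}\times\Psi$.

\begin{proposition}\label{prop:cascade}
One can choose $K$ and $\rho$ so that the solution $\bar v$ of~\eqref{eq:cascade} with history $(Y,\psi)\in\Sigma$ has the following properties. For $t\geq0$, it is independent of $\psi$, it is smooth in $Y$, and $\bar v_0=p$. The coordinates $(\bar Y,\bar\psi)$ of $\bar v_T$ satisfy $\|\bar Y-\hat F\|_{\Lip(\mathbb B^{2N})}\leq5\kappa$, and $\bar\psi$ satisfies~\eqref{eq:Psi} with right side $\rho/2$.
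\end{proposition}

\begin{proof}
Take $\rho\leq1/2$, so that $\varphi_0\geq1/2$ on $[-\tau_D,0]$. The pacemaker and the gates then receive the same forcing as on the periodic orbit. Hence, for $t\geq0$,
\[
\bar v_0=p,\qquad\bar v_l=v_l^*+\rho X'_{l-N}e^{-t}\quad(l>N).
\]
With~\eqref{eq:Tlarge}, this gives the claim on $\bar\psi$. It also shows that $\bar X'=e^{-T}X'$, whose Lipschitz norm is at most $\kappa$.

The second sum in the last line of~\eqref{eq:cascade} is bounded independently of $K$ and $\rho$. Since $h<t_1$, we have $S_k<\max S_k$ on $[0,h]$. For $K$ large, and then $\rho$ small, the forcing of the processing units therefore vanishes on $[0,h]$. They equal $e^{-t}A(X)$ on this interval. All delays in~\eqref{eq:cascade} are at most $h$, so the solution for $t\geq0$ is a smooth function of $Y$ alone.

Let $X'=0$, and let $y$ denote the second sum. The forcing of unit $k$ is
\[
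\ell^{-1}e^{-t_k}g_k\Big(e^{t_k}\big(K(S_k(t)-\max S_k)+y\big)\Big).
\]
By Lemma~\ref{lem:gates}, for bounded $y$ it equals $\one_{[t_k,t_k+\ell]}(t)\,\ell^{-1}e^{-t_k}g_k(e^{t_k}y)$, except on a subset of $[0,T]$ whose measure tends to zero as $K\to\infty$. It is also bounded in $C^2$ as a function of $y$, uniformly in $K$. Gronwall's inequality, applied to the equation and to its linearization, shows that the time-$T$ map converges in $C^1$ to that of the system with this limiting forcing.

In the limiting system, $b_k(t)=e^tv_k(t)$ changes only during the $k$th window. For $t$ in that window, the delayed times $t-\tau_{kl}$ lie in $[t_k-h,t_k]$, because $\ell<\tau_D$. All the $b_l$ are constant on this interval. The $k$th window thus applies $\tilde\cR_k$ to $b$, and the time-$T$ map is exactly $\tilde\cR$.

By~\eqref{eq:2kappa}, we can fix $K$ so that $X\mapsto\bar X(X,0)$ is within $3\kappa$ of $\hat F$ in Lipschitz norm. For this $K$, the vector $\bar X$ is a fixed smooth function of $(X,\rho X')$. Taking $\rho$ small makes the additional error at most $\kappa$.
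\end{proof}

\section{Universal Dynamics in General Neural Fields}\label{sec:proof}

The cascade is now fixed. We show that its dynamics survive small Lipschitz perturbations, and then that the field is such a perturbation.

\subsection{The perturbed return map}

Let $\X_\Lambda$ be the bounded subset of $\X$ formed by the $\Lambda$-Lipschitz histories with $|\varphi(0)|\leq\Lambda$. We consider~\eqref{eq:reduced} with a Lipschitz map $\G$ on $\X$ such that
\begin{equation}\label{eq:close}
0\leq\G_j\leq\sup f_j+1,\qquad\|\G-\F\|_{\Lip(\X_\Lambda)}\leq2\eta .
\end{equation}
By the choice of $\Lambda$, solutions that start in $\Sigma$ remain in $\X_\Lambda$.

\begin{lemma}\label{lem:return}
There is $\omega>0$ such that the following holds for small $\eta$, when $\Sigma$ has the distance $|Y-\tilde Y|+\omega\|\psi-\tilde\psi\|$. Each solution of~\eqref{eq:reduced} starting in $\Sigma$ has a unique time $T^+\in[T-1,T+1]$ with $v_0(T^+)=1$. The coordinates $(Y^+,\psi^+)$ of $v_{T^+}$ satisfy
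\[
\|T^+-T\|_{\Lip}=O(\eta),\qquad\|Y^+-\hat F(Y)\|_{\Lip}\leq6\kappa,\qquad\omega\,\Lip(\psi^+)\leq2\kappa ,
\]
and $\psi^+\in\Psi$ satisfies~\eqref{eq:Psi} with right side $3\rho/4$.
\end{lemma}

\begin{proof}
Let $\bar v$ solve the cascade with the same history $\varphi$, and let $w=v-\bar v$. Then $w=0$ for $t\leq0$, and
\[
\dot w=-w+\big(\F(\bar v_t+w_t)-\F(\bar v_t)\big)+(\G-\F)(v_t).
\]
Gronwall's inequality gives $|w|+|\dot w|\leq C\eta$ on $[0,T+1]$. Write $\Delta$ for differences between two initial histories. Since $\F$ has bounded first and second derivatives, \eqref{eq:four} and Gronwall's inequality give $|\Delta w|\leq C\eta\|\Delta\varphi\|$ on the same interval.

On $[T-1,T+1]$ we have $v_0=e^{T-t}+w_0(t)$, which gives the claims on $T^+$. Next,
\[
v(T^+)-\bar v(T)=w(T)+\int_T^{T^+}\dot v(t)\,dt .
\]
By the equation, $\dot v(t)$ is bounded and Lipschitz in $\varphi$. So the right side is $O(\eta)$ in Lipschitz norm. Proposition~\ref{prop:cascade} then gives the estimate on $Y^+$, for any fixed $\omega$ and small $\eta$, as well as~\eqref{eq:Psi} for $\psi^+$.

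Finally, $|\Delta v(t)|$ is at most $C|\Delta Y|+C\eta\|\Delta\psi\|$ on $[0,T+1]$, and at most $C|\Delta Y|+e^{-t/2}\|\Delta\psi\|$ for $t\leq0$. We have $\psi^+(s)=v(T^++s)-v(T^+)$, and $v$ is $\Lambda$-Lipschitz. Hence
\[
\|\Delta\psi^+\|\leq C_2|\Delta Y|+\big(e^{-(T-1)/2}+C\eta\big)\|\Delta\psi\|,
\]
with $C_2$ independent of $\eta$. We take $\omega=\kappa/C_2$ and use~\eqref{eq:Tlarge}.
\end{proof}

\subsection{The invariant manifold}

We use a version of the graph transform~\cite{hps}. We include the proof because our maps are only Lipschitz and we need to treat approximate orbits. Let $L_F\geq1$ be a Lipschitz constant of $F^{-1}$, and let $\vartheta=1/(4L_F)$.

\begin{lemma}\label{lem:graph}
Let $Z$ be a nonempty, bounded, complete metric space, and give $M\times Z$ the sum of the two distances. Let $P=(P_1,P_2)$ map $M\times Z$ to itself, with $\|P_1-F\|_{\Lip}\leq\beta$ and $\Lip(P_2)\leq\beta$, where $\beta\leq\vartheta/4$. Then $P$ leaves invariant the graph of a $1$-Lipschitz map $\zeta:M\to Z$. The map $\tilde F=P_1(\cdot,\zeta(\cdot))$ is a bi-Lipschitz homeomorphism, and $\|\tilde F-F\|_{\Lip}\leq2\beta$.

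Suppose moreover that $(\xi_0,z_0)$ is within $a$ of the graph, and that $(\xi_{k+1},z_{k+1})$ is within $a\vartheta^k$ of $P(\xi_k,z_k)$ for all $k\geq0$. Then there is $\bar\xi\in M$ such that $(\xi_k,z_k)$ is within $Ca\vartheta^k$ of $P^k(\bar\xi,\zeta(\bar\xi))$ for all $k\geq0$.
\end{lemma}

\begin{proof}
For a $1$-Lipschitz $\zeta$, the map $F_\zeta=P_1(\cdot,\zeta(\cdot))$ satisfies $\|F_\zeta-F\|_{\Lip}\leq2\beta$, so that $|F_\zeta\xi-F_\zeta\xi'|\geq|\xi-\xi'|/(2L_F)$. By invariance of domain, an injective continuous self-map of a closed manifold is onto. Thus $\zeta^+=P_2(\cdot,\zeta(\cdot))\circ F_\zeta^{-1}$ is well defined, with Lipschitz constant at most $4\beta L_F\leq1$. Comparing with the point $(\xi,\zeta(\xi))$ gives
\begin{equation}\label{eq:squeeze}
\dist\big(P_2(\xi,z),\zeta^+(P_1(\xi,z))\big)\leq2\beta\,\dist(z,\zeta(\xi)).
\end{equation}
Hence $\zeta\mapsto\zeta^+$ is a contraction for the uniform distance. Let $\zeta$ be its fixed point.

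Let $d_k=\dist(z_k,\zeta(\xi_k))$. Then $d_0\leq a$, and $d_{k+1}\leq2\beta d_k+a\vartheta^k$ by~\eqref{eq:squeeze}. So $d_k\leq2a\vartheta^{k-1}$, and $|\xi_{k+1}-\tilde F\xi_k|\leq2a\vartheta^k$. Since $\tilde F^{-1}$ is $2L_F$-Lipschitz, the sequence $\tilde F^{-k}\xi_k$ has a limit $\bar\xi$, and
\[
|\xi_k-\tilde F^k\bar\xi|\leq\sum_{i\geq k}(2L_F)^{i+1-k}\,2a\vartheta^i=8L_F\,a\vartheta^k.\qedhere
\]
\end{proof}

We apply the lemma to $Z=\{\nu\in\R^{2N}:|\nu|\leq1\}\times\Psi$, with the distance $|\nu-\tilde\nu|+\omega\|\psi-\tilde\psi\|$. A point $(\xi,\nu,\psi)$ represents the history with coordinates $(Y,\psi)\in\Sigma$, where $Y=\xi+\sqrt\kappa\,\nu$. Conversely, we call
\[
\big(\pi Y,\;\kappa^{-1/2}(Y-\pi Y),\;\psi\big)
\]
the \emph{code} of the history $(Y,\psi)$. When it belongs to $M\times Z$, it represents that history. Let $P(\xi,\nu,\psi)$ be the code of $(Y^+,\psi^+)$.

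For small $\kappa$, the point $\hat F(Y)$ lies in $M$ and is fixed by $\pi$. Lemma~\ref{lem:return} and~\eqref{eq:four} therefore give, in Lipschitz norm on $M\times Z$,
\[
\pi Y^+-\hat F(Y)=O(\kappa),\qquad Y^+-\pi Y^+=O(\kappa),\qquad\hat F(Y)-F(\xi)=O(\sqrt\kappa).
\]
These constants depend only on $\pi$ and $\hat F$, and not on the network. Thus $P$ maps $M\times Z$ to itself and satisfies the hypotheses of Lemma~\ref{lem:graph} with $\beta=O(\sqrt\kappa)$. We assume that $\kappa$ was chosen at the outset so that $2\beta<\varepsilon/2$, $\beta\leq\vartheta/4$, $\kappa\leq\vartheta$, and $|\nu|\leq1/2$ on the image of $P$.

Let $v^\xi$ be the solution of~\eqref{eq:reduced} whose history is represented by $(\xi,\zeta(\xi))$, and let $\tilde T(\xi)$ be its return time. For small $\eta$, we have $\|\tilde T-T\|_{\Lip}<\varepsilon/2$. Invariance of the graph means that
\begin{equation}\label{eq:conj}
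v^\xi(t+\tilde T(\xi))=v^{\tilde F(\xi)}(t),\qquad t\in\R .
\end{equation}
Since $\tilde F$ is onto, $v^\xi$ is a bounded solution on all of $\R$. For the same reason, $(\xi,\zeta(\xi))$ lies in the image of $P$. It is therefore the code of the history that it represents, so this history determines $\xi$.

The functions $v^\xi(t_0+\cdot)$, for $0\leq t_0<\tilde T(\xi)$, are pairwise distinct when $\eta$ is small. Indeed, a coincidence would give $v^{\xi}(s+\cdot)=v^{\xi'}$ with $0\leq s<\tilde T(\xi)$. The pacemaker component of $v^\xi$ would then equal $1$ at time $s$, with derivative $-1+O(\eta)$. This component is $O(\eta)$-close to $p$ in $C^1([0,T+1])$, and by Lemma~\ref{lem:clock} we have $(p,\dot p)=(1,-1)$ only at multiples of $T$. So $s$ is near $0$ or near $T$, where the only crossings are $0$ and $\tilde T(\xi)$. Hence $s=0$ and $\xi=\xi'$. We now fix $\eta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}

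\paragraph{The cascade as a limit of symmetric networks.} We place the pacemaker at $x_0=-R$, and choose
\begin{gather*}
\mu_0=1,\quad\sigma_0=|\J(0)|,\qquad\mu_k=\sigma_k=|\J(R)|\quad(1\leq k\leq N),\\
\mu_l=K|\J(R)|,\quad\sigma_l=|\J(R+x_l)|\quad(l>N).
\end{gather*}
For large $R$, every term of~\eqref{eq:cascade} appears in~\eqref{eq:network} with exactly the same coefficient and delay. The other terms of~\eqref{eq:network} are of three kinds.
\begin{itemize}
\item Inputs to the pacemaker from the other units have coefficients $O(|\J(R)|)$ and delays $2R/c+O(1)$. Their norm as functionals on $\X$ is $O(|\J(R)|e^{R/c})$.
\item Inputs to gate $l$ from gates and processing units have fixed delays and coefficients $O(|\J(R)/\J(R+x_l)|)$, where $x_l<0$.
\item The input to processing unit $k$ from the pacemaker has delay $\tau_D$ and coefficient $\J(R+x_k)/|\J(R)|$, where $x_k>0$.
\end{itemize}
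All of them tend to zero as $R\to\infty$, by (H2). By~\eqref{eq:four}, we can fix $R$ so that $\|f_j\circ L_j-\F_j\|_{\Lip(\X_\Lambda)}\leq\eta/2$ for all $j$. Proposition~\ref{prop:reduction}, applied with $\eta/2$, gives a stimulus $I$ and a map $\G$ satisfying~\eqref{eq:close}. It does the same for the perturbed stimuli and firing rates, so the rest of the proof covers them too.

\paragraph{Invariance and embedding.} Let $u^\xi=\U[v^\xi]$. Statement (i) is~\eqref{eq:conj}, and continuity follows from Proposition~\ref{prop:reduction}(a). Entire solutions with the same history coincide, and $\U$ is injective. Since the $v^\xi(t_0+\cdot)$ are distinct, (ii) follows.

\paragraph{Attraction.} Let $u$ be as in (iii), let $v=v^\xi(t_0+\cdot)$, and let $\hat v$ be given by Proposition~\ref{prop:reduction}(b). Consider the last return of $v$ to the section before time $-t_*-1$. It corresponds to a point $\tilde F^{-j}\xi$, with $j$ bounded. The crossing is transverse, so $\hat v_0=1$ at some time $s_0$ within $Ca$ of this return. The code of $\hat v_{s_0}$ is then within $Ca$ of the point of the graph above $\tilde F^{-j}\xi$. It belongs to $M\times Z$ for small $a$, because $\hat v$ is $\Lambda$-Lipschitz and the other inequalities defining $Z$ hold with a margin on the image of $P$.

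Suppose that $\hat v_0(s_k)=1$ and that the code of $\hat v_{s_k}$ belongs to $M\times Z$. By Gronwall's inequality, $\hat v$ stays within $Cae^{-s_k/2}$ of the exact solution with this history, for a time $T+1$. Hence $\hat v_0=1$ at a time
\[
s_{k+1}=s_k+T^+(\hat v_{s_k})+O(ae^{-s_k/2}).
\]
The code of $\hat v_{s_{k+1}}$ is within $Cae^{-s_k/2}$ of the image under $P$ of the previous code, and so it belongs to $M\times Z$. Since $s_{k+1}-s_k\geq T-1$, we have $e^{-s_k/2}\leq C\vartheta^k$ by~\eqref{eq:Tlarge}.

Lemma~\ref{lem:graph} now gives $\bar\xi$, within $Ca$ of $\tilde F^{-j}\xi$, such that $\|\hat v_{s_k}-v^{\bar\xi}_{s_k'}\|\leq Ca\vartheta^k$, where $s_k'$ is the $k$th return time of $v^{\bar\xi}$. As $T^+$ is Lipschitz, the increments of $s_k'-s_k$ are $O(a\vartheta^k)$. Thus $s'_k-s_k=\bar t+O(a\vartheta^k)$ for some $\bar t$. Gronwall's inequality gives
\[
\|\hat v_t-v^{\bar\xi}_{t+\bar t}\|\leq Ca\vartheta^k,\qquad s_k\leq t\leq s_{k+1}.
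\]
The last estimate of Proposition~\ref{prop:reduction}(b), together with (i), yields (iii) with $\xi'=\tilde F^j\bar\xi$. \qed

\subsection{Strange attractors}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}]
Apply Theorem~\ref{thm:main} with small $\varepsilon$. Then $\tilde F(\overline O)\subset O$, and $\tilde\Omega=\bigcap_{k\geq0}\tilde F^k(O)$ is an attractor of $\tilde F$ that lies in an arbitrarily small neighborhood of $\Omega$. By (i)--(iii), the solutions $u^\xi$ with $\xi\in\tilde\Omega$ form a locally attracting suspension of $\tilde F|_{\tilde\Omega}$.

The usual proof of the structural stability of hyperbolic sets~\cite[Chapter~18]{kh} applies to our Lipschitz perturbation, as we now recall. In exponential charts of small radius $r$ along an orbit of $F$ in $\Omega$, the map $\tilde F$ differs from the hyperbolic cocycle $DF$ by a map with Lipschitz constant $O(r+\varepsilon)$ and value $O(\varepsilon)$ at the origin. By the contraction principle on bounded two-sided sequences, exactly one orbit of $\tilde F$ stays in these charts, and it is $O(\varepsilon)$-close to the given orbit. This defines a map $\Omega\to\tilde\Omega$ that intertwines $F$ and $\tilde F$. It is continuous by uniqueness and compactness, and injective because $F|_\Omega$ is expansive. Every orbit in $\tilde\Omega$ is a pseudo-orbit of $F$ near the locally maximal set $\Omega$, so it is shadowed by an orbit in $\Omega$. The map is therefore onto, and it is a conjugacy.
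\end{proof}

\section{Discussion}

Under (H1) and (H2), the symmetry of the connections does not restrict a delayed neural field to breathing, sloshing or any other short list of behaviors. The tissue can be fixed once and for all, and a static stimulus selects among dynamics as varied as those of diffeomorphisms of closed manifolds. Neither a long delay nor lateral excitation is needed: a single inhibitory Gaussian satisfies the hypotheses on the kernel. The synaptic delay is used twice, to make the pacemaker oscillate and to let each update finish before self-inhibition opposes it.

The result also bears on the role of dimension. For Gaussian stimuli, Faye and Touboul found that small pulses are much more sensitive to delays in dimension one than in dimension two~\cite{ft}. Our reduction shows that a small pulse acts only through the volume of the superlevel sets of the stimulus. Once the shape of the peaks is free, this volume can be prescribed in any dimension, and the same dynamics become available in all of them.

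The theorem describes what is possible, and says nothing about what is typical. Our stimuli contain many widely separated scales. The admissible perturbations and the basins of attraction that we obtain are correspondingly small, and they depend on $F$ and $\varepsilon$. We do not prove that a Gaussian stimulus produces chaos, nor that the invariant manifolds are more regular than Lipschitz.

Two cases remain open. The first is that of pure propagation delays, with $\tau_D=0$ and $c<\infty$. The second is that of Mexican hat kernels, for which $\J(0)>0$ and both the pacemaker and Lemma~\ref{lem:updates} need a substitute. Some inhibition should be necessary, since for $\J\geq0$ the equation preserves the order of solutions. It would be interesting to know whether lateral inhibition alone, with an arbitrarily short delay, already yields universal dynamics.

\end{document}
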